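# The Quantum Query Complexity of Approximate Maximum Halfspace Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given red and blue points in $\mathbb R^d$, we seek a halfspace that maximizes, to within $\varepsilon$, a Lipschitz function $\phi$ of the fractions of red and blue points it contains. A classical algorithm needs to read $\Theta(1/\varepsilon^2)$ points. We determine how far quantum access to the input can lower this exponent: for every constant $d\ge2$, the answer is $2d/(d+2)$. For the standard discrepancy function we prove, without any hardness hypothesis, that $\Omega(\varepsilon^{-2d/(d+2)}/\log^7(1/\varepsilon))$ queries are necessary. For every Lipschitz $\phi$ and constant $\eta>0$ we show that $O(\varepsilon^{-2d/(d+2)-\eta})$ queries suffice. The upper bound counts only queries, not the computation between them.

## 1 Introduction

Let $R$ and $B$ be multisets of red and blue points in $\mathbb R^d$, for a constant $d\ge 2$. Write $\mu_R(h)$ and $\mu_B(h)$ for the fractions of $R$ and of $B$ inside a halfspace $h$. A function $\phi:[0,1]^2\to\mathbb R$ with Lipschitz constant $O(1)$ gives the score $\Phi(h)=\phi(\mu_R(h),\mu_B(h))$. The main example is the discrepancy $\phi_{||}=|\mu_R-\mu_B|$, whose maximizer is a best linear classifier.

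- **Problem** $\varepsilon$-Max-Halfspace: *Find a halfspace $\hat h$ with $\Phi(\hat h)\ge\max_h\Phi(h)-\varepsilon$.*

Matheny and Phillips [15] solve this problem by sampling $\tilde O(\varepsilon^{-2})$ points and then spending $\tilde O(\varepsilon^{-d})$ time on a hierarchy of cuttings. We ask how few accesses to the data are needed, even by a quantum algorithm.

We use the standard query model. The multisets $R$ and $B$ are arrays of known, unrestricted length. A query returns the whole point at a given index, and may be made in superposition. All other computation is free, and the algorithm must succeed with probability $2/3$.

**Our Results.** We show that the optimal exponent of $1/\varepsilon$ is $2d/(d+2)$.

- For $\phi_{||}$, every quantum algorithm needs $\Omega(\varepsilon^{-2d/(d+2)}/\log^7(1/\varepsilon))$ queries, already on inputs of size $O(\varepsilon^{-2})$ (Theorem 12).
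- For every Lipschitz $\phi$ and constant $\eta>0$, there is an algorithm making $O(\varepsilon^{-2d/(d+2)-\eta})$ queries (Theorem 6). We do not bound its gate count.

So in the plane, finding the best halfplane takes about as many queries as evaluating one halfplane. In every higher dimension a quadratic saving over classical sampling is impossible. The exponent is $6/5$ for $d=3$ and $4/3$ for $d=4$, and it tends to the classical value $2$.

The exponent can be read off the hierarchy in [15]. At scale $\delta$ there are $M\approx\delta^{-d}$ cells, and each corrects its parent's count by a mean of variance $\delta$. A classical sample of size $\delta/\varepsilon^2$ handles all finer scales. Grover search with amplitude estimation would spend about $M^{1/2}\sqrt\delta/\varepsilon$ queries on scale $\delta$, which suggests the exponent $2d/(d+1)$. We show that $M^{1/2}$ can be replaced by $M^{1/4}$. The two costs then balance at $\delta=\varepsilon^{4/(d+2)}$, and our hard instance hides a slab of exactly this width.

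**Relation to Prior Work.** The lower bounds in [15] concern classical time and assume the 3SUM and APSP hypotheses, which have since been refuted [1]. Munteanu, Omlor and Phillips [16] prove a time bound of essentially $\varepsilon^{-d}$ assuming that affine degeneracy testing is hard, and unconditionally for algorithms that use only sidedness tests. These bounds do not apply in our model.

For quantum queries, the best earlier bounds we know are $\Omega(1/\varepsilon)$ from approximate counting [17] and $O(1/\varepsilon^2)$ from sampling. Quantum examples alone do not help agnostic learning [4]. Access to the circuit that prepares them gives a square-root saving in the realizable case [19]. Estimating $M$ bounded means together takes $\tilde O(\sqrt M/\varepsilon)$ queries [8]. Ambainis and Larka [3] study quantum time for exact planar problems.

Our algorithm borrows three ideas: reading means from phases [13, 8], preparing a stored sample once and then testing it with two reflections [2, 20], and hiding a partial witness among decoys, as in Belovs's $k$-distinctness algorithm [5]. We connect them through a subspace of holomorphic functions.

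Our lower bound is a hybrid argument [6] for Zhandry's recording oracle [21, 11]. It uses ridge functions with vanishing moments [7] and Maurey's sampling method [18]. Its main step weights the recorded database by its classical likelihood ratio, with a cutoff at every geometric scale.

## 2 Background and Notation

**Sampling.** The following facts hold with probability $0.99$ [14]. A sample of size $O(\varepsilon^{-2})$ estimates the measure of every halfspace to within $\varepsilon$. For a sample of size $O(\varepsilon^{-1}\log(1/\varepsilon))$, every symmetric difference of two halfspaces has measure at most $\varepsilon$ plus twice its empirical measure.

**Cuttings.** A *lower* halfspace lies below a non-vertical hyperplane. A point *splits* a set of halfspaces if it lies in some but not all of them.

**Lemma 1.** *Let $\mathcal C$ be a finite set of lower halfspaces, $S$ a finite multiset of points avoiding their boundaries, and $\rho\ge2$. For a constant $c=c(d)$, we can partition $\mathcal C$ into at most $(c\rho\log\rho)^d$ classes, each split by at most $|S|/\rho$ points of $S$, so that every point of $\mathbb R^d$ splits at most $(c\rho\log\rho)^{d-1}$ classes.*

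*Proof.* Dualize, and perturb the hyperplanes dual to $S$ into general position without passing over a point dual to $\mathcal C$. Take a $(1/\rho)$-net of $k=O(\rho\log\rho)$ of them with respect to crossing open simplices [12]. Form the bottom-vertex triangulation of their arrangement inside a large simplex. It has $O(k^d)$ simplices, each crossed by at most $|S|/\rho$ hyperplanes. By the zone theorem [9], any hyperplane crosses $O(k^{d-1})$ of them. Group $\mathcal C$ by simplex. ∎

**Quantum Subroutines.** Suppose the oracle holds $z_1,\dots,z_m$ from a finite alphabet $\Sigma$, and write $\mathsf E_z f=\frac1m\sum_kf(z_k)$. The following can be done with error $\gamma$, and can be controlled on other registers.

- **(Q1)** For known $f:\Sigma\to[-r,r]$, apply the phase $e^{i\mathsf E_zf}$ with $O(r\log(r/\gamma))$ queries.
- **(Q2)** For known $w:\Sigma\to[\frac12,\frac32]$, prepare the normalization $|p\rangle$ of $\sum_k\sqrt{w(z_k)}\,|k,z_k\rangle$ with $O(\log(1/\gamma))$ queries.
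- **(Q3)** Reflect about $|p\rangle^{\otimes r}$ with $O(\sqrt r\log^2(r/\gamma))$ queries.

The first two are Hamiltonian simulation and fixed-point amplitude amplification [10]. For the third, use Grover search to compute whether some register is orthogonal to $|p\rangle$, flip the sign, and uncompute.

We allow continuous work registers. There are finitely many arrays of a given length, so the states that occur span a finite-dimensional space, and the workspace can be restricted accordingly at no cost in queries.

## 3 Scanning a Tree of Means and the Upper Bound

Consider a complete $K$-ary tree with levels $0,\dots,L$. Let $\rho\ge1$ and $K\ge\max(2,\rho^2)$. Put $\delta_j=\rho^{1-j}$, and assume $\delta_L\ge\varepsilon$. Each node $v$ at level $j\ge1$ has a known function $g_v:\Sigma\to[-1,1]^2$, and we assume:

- **(T1)** $\mathsf E_z|g_v|^2=O(\delta_j)$.
- **(T2)** Each $z\in\Sigma$ has a subtree $T_z$ that contains the root and has at most $K/\rho$ children per node. We have $g_v(z)=0$ unless the parent of $v$ is in $T_z$.

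For a leaf $\ell$, let $u_\ell$ be the sum of $\mathsf E_zg_v$ along the path to $\ell$.

- **Problem** Tree-Scan: *Given closed sets $Z_\ell\subseteq\mathbb R^2$, answer yes if $u_\ell\in Z_\ell$ for some $\ell$, and no if $\operatorname{dist}(u_\ell,Z_\ell)>\varepsilon$ for all $\ell$.*

For a large constant $C$, set
$$\lambda=C\log\frac{|\Sigma|K^L}{\varepsilon},\qquad s=\frac{\lambda^2}{\varepsilon},\qquad Y^2=K^{L/2}\delta_L,\qquad r=\lceil\lambda^4sY\rceil .$$
Since $K\ge\rho^2$, we have $1\le K^{j/2}\delta_j\le Y^2$ for $1\le j\le L$. We call a quantity *negligible* if it is $e^{-\Omega(\lambda^2)}$. It stays negligible when multiplied by $e^{O(\lambda)}$.

**Centering.** Subtract from each $g_v$ its empirical mean on $r$ classical samples, and shift the sets $Z_\ell$ to match. Write $\bar g_v=\mathsf E_zg_v$ for the remaining unknown mean. As $r\delta_j\ge\lambda$, Bernstein's inequality shows that with probability $0.99$ every node satisfies
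$$|\bar g_v|^2=O(\lambda\delta_j/r),\quad \mathsf E_z|g_v|^2=O(\delta_j),\quad |g_v(z)|^2=O\big(\delta_j+\mathbf 1[\mathrm{parent}(v)\in T_z]\big).\tag{1}$$
We assume (1) from now on. We view $g(z)$ and $\bar g$ as vectors with two coordinates per node. A dot denotes the bilinear product, without conjugation.

**A random subtree.** Each non-root node draws an independent $\tau_v\in[0,1]$. It equals $1$ with probability $1/(2\sqrt K)$, is uniform on $(0,1)$ with the same probability, and is $0$ otherwise. Let $\sigma_v$ be $s$ times the product of the $\tau$-values on the path to $v$, including $v$.

Independently, let $\xi_v\in\mathbb C^2$ have independent standard Gaussian real and imaginary parts. Put
$$\zeta_v=\sigma_v\xi_v,\qquad n=\operatorname{Re}\zeta .$$
In this section an unsubscripted $\mathsf E$ is over $(\tau,\xi)$.

Fix a path $v_1,\dots,v_L$ to a leaf $\ell$. In the yes case choose it so that $u_\ell\in Z_\ell$. The path is used only in the analysis.

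**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-10^{-6}$, depending only on the $\tau$-values off the path, with the following property. For every $\tau\in\mathcal G$, except with negligible probability over $\xi$,*
$$\max_{z\in\Sigma}|\zeta\cdot g(z)|<r/8\quad\text{and}\quad|n\cdot\bar g|<\sqrt r/20.\tag{2}$$

*Proof.* Take any subtree whose nodes at level $i-1$ have at most $a_i\sqrt K$ children, where $a_i\ge1$. Let $N_j$ count its level-$j$ nodes with $\sigma_v\ne0$, and put $\theta_j=1/((j+1)a_1\cdots a_j)$. Since $a_j(e^{\theta_j}-1)\le\theta_{j-1}$,
$$\mathsf Ee^{\theta_jN_j}\le \mathsf Ee^{\theta_{j-1}N_{j-1}}\le\dots\le e .$$
Thus $N_j\le\lambda(j+1)a_1\cdots a_j$ except with probability $e^{1-\lambda}$.

Setting $\tau=1$ on the path can only increase $\sigma$. The surviving nodes are then covered by $L+1$ such processes, which start on the path and use only off-path values. Apply the bound to the whole tree. Apply it also, for each $z$ and $j$, to the first $j-1$ levels of $T_z$ together with all children of the last of these levels.

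A union bound gives an event $\mathcal G$ on which level $j$ has $O(\lambda^3K^{j/2})$ surviving nodes, of which $O(\lambda^3K^{j/2}\delta_j)$ have their parent in any given $T_z$. By (1),
$$\sum_v\sigma_v^2|g_v(z)|^2=O(\lambda^4s^2Y^2)=O(r^2/\lambda^4),\qquad \sum_v\sigma_v^2|\bar g_v|^2=O(r/\lambda^3).$$
Gaussian tail bounds give (2). ∎

**The initial state.** Let $\Omega=\{n:\max_z|n\cdot g(z)|\le r/2\}$, a known set. For $n\in\Omega$, let $p_n$ be the distribution on indices $k$ proportional to $1+n\cdot g(z_k)/r$. Outside $\Omega$ let $p_n$ be uniform. Write $|p_n\rangle=\sum_k\sqrt{p_n(k)}\,|k,z_k\rangle$.

The algorithm has a register for $(\tau,\xi)$, and a sample register holding a tuple $D$ of $r$ index–value pairs. We write states as functions of $(\tau,\xi)$ with values in the sample register, so that $\|\psi\|^2=\mathsf E\|\psi(\tau,\xi)\|^2$. The initial state is
$$\Psi(\tau,\xi)=e^{-i\operatorname{Im}\zeta\cdot\bar g/2}\,|p_n\rangle^{\otimes r}.$$
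By Lemma 2, (Q1) and (Q2), it can be prepared to error $0.01$ with $O(r\lambda)$ queries.

**Three projectors.** The first projector, $P$, projects the sample register onto $|p_n\rangle^{\otimes r}$. Reflecting about it costs $O(\sqrt r\lambda^2)$ queries by (Q3).

The second, $Q$, marks successful estimates. With respect to Lebesgue measure, $\Psi$ depends on $y=\operatorname{Im}\xi_v$ through the factor $e^{-|y|^2/4-i\sigma_vy\cdot\bar g_v/2}$. When $\sigma_v=s$, a Fourier measurement of $y$ therefore yields a Gaussian estimate of $\bar g_v$ with variance $s^{-2}$ per coordinate. Let $Q$ project onto the outcomes in which some leaf $\ell'$ has $\tau=1$ along its whole path and an estimated path sum within $\varepsilon/2$ of $Z_{\ell'}$.

The probability that any such path sum errs by more than $\varepsilon/2$ is negligible. Also, $Q$ commutes with multiplication by functions of $(\tau,n)$.

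The third, $\Pi$, projects onto the closure of the space of states
$$\psi(\tau,\xi,D)=\mathbf 1_\Omega(n)\,H_D(\zeta)\prod_{(k,z)\in D}\sqrt{\frac{1+n\cdot g(z)/r}{m}},\tag{3}$$
where each $H_D$ is a finite linear combination of functions $e^{a\cdot\zeta}$ with $a$ real. This formula uses only the values written in the sample register. Hence neither $\Pi$ nor $Q$ needs any queries.

Call $D$ *consistent* if its pairs agree with the input. For consistent $D$, formula (3) can be rewritten as
$$\psi=\mathbf 1_\Omega\,A(n)\,F_D(\zeta)\,\Psi,\quad\text{where}\quad F_D=e^{\zeta\cdot\bar g/2}H_D,\quad A(n)^2=\Big(1+\frac{n\cdot\bar g}{r}\Big)^re^{-n\cdot\bar g}.\tag{4}$$
The function $F_D$ is holomorphic. We have $A\le1$ on $\Omega$, and $A\ge0.99$ when $|n\cdot\bar g|\le\sqrt r/10$.

**Lemma 3.** *In the no case there is a vector $\Psi'$ with $P\Psi'=\Pi\Psi'=\Psi'$, $\|\Psi-\Psi'\|\le0.02$, and $\|Q\Psi'\|$ negligible.*

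*Proof.* Take $\Psi'=\mathbf 1_\Omega A\Psi$. This is (3) with $H_D=e^{-\zeta\cdot\bar g/2}$ for consistent $D$, and $H_D=0$ otherwise. The distance bound follows from Lemma 2. Finally, $\|Q\Psi'\|\le\|Q\Psi\|$, which is negligible because a mark requires an estimation error above $\varepsilon/2$. ∎

The yes case rests on the mean value property. If $F_D$ did not depend on $D$, its average over $\xi$ would be the same for every $\tau$. A state overlapping $\Psi$ would then also overlap it on the rare event that the entire path has $\tau=1$, and there $\Psi$ is marked. The next lemma bounds the effect of the dependence on $D$. Let $W=2^{L/2}\sqrt r$.

**Lemma 4.** *In the yes case, every $\psi$ in the range of $\Pi$ satisfies*
$$|\langle\Psi,\psi\rangle|\le0.05\|\psi\|+W\|(I-P)\psi\|+2(2K)^L\|Q\psi\|.$$

*Proof.* By continuity we may assume that $\psi$ has the form (3). Let $F(\zeta)$ and $V(\zeta)^2$ be the mean and variance of $F_D(\zeta)$ for $D\sim p_n^{\otimes r}$. By (4),
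$$\langle\Psi,\psi\rangle=\mathsf E[\mathbf 1_\Omega AF],\qquad \mathsf E[\mathbf 1_\Omega A^2|F|^2]\le\|\psi\|^2,\qquad \mathsf E[\mathbf 1_\Omega A^2V^2]\le\|(I-P)\psi\|^2.\tag{5}$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\chi(n)=\omega\Big(\frac{20\,n\cdot\bar g}{\sqrt r}\Big)\prod_{z\in\Sigma}\omega\Big(\frac{8\,n\cdot g(z)}r\Big),\qquad f_j=\mathsf E\big[\mathbf 1_{\mathcal G}\,\chi F\ \big|\ \tau_{v_1}=\dots=\tau_{v_j}=1\big].$$
The support of $\chi$ lies in the interior of $\Omega$, and $A\ge0.99$ there. By Lemma 2, (5) and Cauchy–Schwarz,
$$|\langle\Psi,\psi\rangle-f_0|\le0.02\|\psi\|.$$

*The last term.* The event $\mathcal E$ that $\tau=1$ on the whole path has probability $\pi=(2\sqrt K)^{-L}$. We have $f_L=\pi^{-1}\langle\Psi^*,\psi\rangle$ for $\Psi^*=\mathbf 1_{\mathcal E\cap\mathcal G}(\chi/A)\Psi$. Here $\|\Psi^*\|\le2\sqrt\pi$, and $\|(I-Q)\Psi^*\|$ is negligible because $u_\ell\in Z_\ell$. Hence
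$$|f_L|\le2(2K)^L\|Q\psi\|+0.01\|\psi\|.$$

*One step along the path.* Fix all $\tau$-values except $t=\tau_{v_j}$. Then $\zeta=\zeta^0+tb$, where $b$ is supported on the subtree of $v_j$ and $\zeta^0$ on the other nodes. The vector $b$ is independent of $\zeta^0$, and its law is invariant under multiplication by unit complex numbers.

So the average over $\xi$ of $(\chi F)(\zeta^0+wb)$ depends only on $|w|$. At real $w=t>0$ its derivative in the imaginary direction vanishes, and its $t$-derivative therefore equals the average of $2\,\partial(\chi F)/\partial\bar w$.

Since each $F_D$ is holomorphic, this derivative falls only on the factors that depend on $n$:
$$2\frac{\partial(\chi F)}{\partial\bar w}=(\bar b\cdot\nabla\chi)\,F+\chi\sum_DF_D\;\bar b\cdot\nabla_n\,p_n^{\otimes r}(D).\tag{6}$$
The logarithmic derivative $\bar b\cdot\nabla_n\log p_n^{\otimes r}(D)$ is a sum of $r$ independent centered copies of $\bar b\cdot g(z)/(r+n\cdot g(z))$. Since $p_n\le3/m$, its variance is at most $12\,\mathsf E_z|b\cdot g|^2/r$. Thus the last term of (6) has modulus at most
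$$\chi V\sqrt{12\,\mathsf E_z|b\cdot g|^2/r}.$$

Let $\mathcal E_j$ be the event that $\tau_{v_1}=\dots=\tau_{v_{j-1}}=1$ and $0<\tau_{v_j}<1$. It has probability $2^{-j}K^{-j/2}$, and given it, $t$ is uniform. Integrating over $t$ shows that $|f_j-f_{j-1}|$ is at most the expectation, given $\mathcal E_j$, of $\mathbf 1_{\mathcal G}$ times the modulus of (6).

The gradient $\nabla\chi$ has norm $e^{O(\lambda)}$ and vanishes when (2) holds. By Lemma 2, (5) and Hölder's inequality, the first term of (6) contributes a negligible multiple of $\|\psi\|$. For the second term, (1) gives
$$\mathsf E\big[\mathsf E_z|b\cdot g|^2\ \big|\ \mathcal E_j\big]=O\Big(s^2\sum_{i\ge j}K^{(i-j)/2}\delta_i\Big)=O(Ls^2Y^2K^{-j/2}),$$
and (5) gives
$$\mathsf E[\chi^2V^2\mid\mathcal E_j]=O(2^jK^{j/2})\,\|(I-P)\psi\|^2 .$$
The powers of $K$ cancel in Cauchy–Schwarz, so this term contributes $O(2^{j/2}sY\sqrt{L/r})\,\|(I-P)\psi\|$. Since $sY\le r/\lambda^4$, the sum over $j$ is at most $W\|(I-P)\psi\|$. Adding the bounds proves the lemma. ∎

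**Theorem 5.** *Tree-Scan can be solved with $2^{L/2}K^{L/4}\sqrt{\delta_L}\,\lambda^{O(1)}/\varepsilon$ quantum queries.*

*Proof.* Put $\gamma=e^{-\lambda}$, and let $\Pi'$ be the spectral projector of $(I-\Pi)+Q$ for the interval $[0,\gamma^2]$. It needs no queries. Let
$$U=(2P-I)(2\Pi'-I),\qquad\theta=\frac1{10W},\qquad N=\lceil100/\theta\rceil.$$
Prepare $\Psi$ and apply $U^k$, controlled on a uniform superposition of $0\le k<N$. Answer no if the control is still in that superposition. This outcome has amplitude $\|\frac1N\sum_kU^k\Psi\|$. The cost is $O(r\lambda+N\sqrt r\lambda^2)$ queries, which is within the stated bound.

In the no case, Lemma 3 gives $\|(I-\Pi')\Psi'\|\le\|Q\Psi'\|/\gamma$, which is negligible. So $U$ fixes $\Psi'$ up to negligible error, and the amplitude is at least $0.95$.

In the yes case, a unit vector $\psi$ in the range of $\Pi'$ has $\|(I-\Pi)\psi\|\le\gamma$ and $\|Q\psi\|\le\gamma$. Applying Lemma 4 to $\Pi\psi$ gives
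$$|\langle\Psi,\psi\rangle|\le0.1+W\|(I-P)\psi\|.\tag{7}$$
Let $E$ be the spectral projector of $U$ for phases in $[-\theta,\theta]$. Since $U+U^\dagger=2I-4(P-\Pi')^2$, it commutes with $P$ and $\Pi'$, and $\|(P-\Pi')E\|\le\theta/2$.

Applying (7) to the normalization of $\Pi'E\Psi$ yields $\|\Pi'E\Psi\|\le0.15$. As $P\Psi=\Psi$, it follows that $\|E\Psi\|\le0.15+\theta/2\le0.2$. On the remaining phases, $\frac1N\sum_kU^k$ has norm at most $0.04$. So the amplitude is at most $0.24$. ∎

For $L=1$ this tests $K$ means with $K^{1/4}\lambda^{O(1)}/\varepsilon$ queries.

**From trees to halfspaces.**

**Theorem 6.** *For constants $d\ge2$ and $\eta>0$, and every $O(1)$-Lipschitz $\phi$, $\varepsilon$-Max-Halfspace can be solved with $O(\varepsilon^{-2d/(d+2)-\eta})$ quantum queries.*

*Proof.* It suffices to reach error $O(\varepsilon)$. We treat lower halfspaces; upper ones are symmetric, and we keep the better result. Extend $\phi$ to a Lipschitz function on $\mathbb R^2$.

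Draw $O(\varepsilon^{-1}\log(1/\varepsilon))$ points of each color, forming a multiset $S$. For each subset of $S$ cut off by a lower halfspace, put one such halfspace in a candidate set $\mathcal C$, with its boundary avoiding $S$. Some candidate is within $O(\varepsilon)$ of optimal.

Let $\rho$ be a large constant and $K=\lceil(c\rho\log\rho)^d\rceil$. Let $L$ be the largest integer with $\delta_L\ge\varepsilon^{4/(d+2)}$. Apply Lemma 1 recursively for $L$ levels, using at each node the points of $S$ that split its class. Choose a representative $h_v$ in each class, except that the root is represented by the empty range.

An index of the Tree-Scan instance is a pair of indices into $R$ and $B$. For the corresponding points $(x,x')$, let $g_v$ be the pair of values of $\mathbf 1_{h_v}-\mathbf 1_{h_{\mathrm{parent}(v)}}$ at $x$ and at $x'$. Only membership in the candidates matters, so $|\Sigma|=\varepsilon^{-O(1)}$. Pad the tree with nodes having $g_v=0$ and $Z_\ell=\emptyset$.

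Condition (T1) follows from the sampling property of $S$. For (T2), take the root and the nodes split by $x$ or $x'$, and note that $2(c\rho\log\rho)^{d-1}\le K/\rho$.

Each candidate $h$ differs from its leaf representative $h_\ell$ on measure $O(\varepsilon^{4/(d+2)})$. By Bernstein's inequality, $\tilde O(\varepsilon^{4/(d+2)-2})=\tilde O(\varepsilon^{-2d/(d+2)})$ fresh samples give estimates $o_h$ of all vectors $(\mu_R,\mu_B)(h)-u_\ell$, each within $\varepsilon$. It remains to maximize $\phi_\ell(u_\ell)$ over leaves, where $\phi_\ell(u)=\max_{h\in\ell}\phi(u+o_h)$ is a known Lipschitz function.

Run Theorem 5 with tolerance $\varepsilon'=\varepsilon/\log(1/\varepsilon)$ and $Z_\ell=\{\phi_\ell\ge t\}$, repeating calls to reduce their error. Binary search on $t$ estimates the maximum over any chosen set of leaves to within $O(\varepsilon')$. Halving the set of leaves $O(\log(1/\varepsilon))$ times finds a leaf, and thus a candidate, within $O(\varepsilon)$ of optimal.

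Up to logarithmic factors, the number of queries is
$$\big(\sqrt2\,(c\log\rho)^{d/4}\big)^L\cdot\delta_L^{1/2-d/4}/\varepsilon .$$
The second factor is $O(\varepsilon^{-2d/(d+2)})$. The first is $O(\varepsilon^{-\eta/2})$ when $\rho$ is large enough. ∎

## 4 The Lower Bound

Until the final theorem, let $d\ge3$ and let $\varepsilon$ be sufficiently small. Notation from Section 3 is not carried over. For a large constant $C$, set
$$q=\lceil\varepsilon^{-4/(d+2)}\rceil,\quad H=(d+2^d)q,\quad\beta=4\varepsilon H,\quad\lambda=C\log q,\quad T=\lfloor q^{d/2}/\lambda^7\rfloor .$$
Then $\beta^2=\Theta(q^{1-d/2})=o(1)$. We show that $T$ queries do not suffice.

### 4.1 A Hidden Slab

Let $\nu$ be uniform on the box $[0,1]^{d-1}\times[0,H]$, whose points we write as $x=(x',x_d)$. For $i=(a,c)\in\{0,\dots,q-1\}^{d-1}\times\{0,\dots,q-1\}$, put
$$\ell_i(x)=x_d-a\cdot x'-c .$$

We use two profiles. The profile $\kappa_*$ vanishes outside $[0,2^d)$. On $[k,k+1)$, for $0\le k<2^d$, it is $-1$ raised to the binary digit sum of $k$. The profile $\kappa_\circ(t)$ is $1$ for $|t|<1$, is $-1$ for $1\le|t|<2$, and is $0$ otherwise. Define
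$$f_{i,*}=\kappa_*(\ell_i),\qquad f_{i,j}=\kappa_\circ(\ell_i/2^j)\quad\text{for }d\le j\le J:=\lceil\log_2q\rceil .$$
The function $f_{i,*}$ is the hidden signal. The functions $f_{i,j}$ detect an algorithm that concentrates its queries near the slab.

Norms of functions are in $L^2(\nu)$. We have $\|f_{i,*}\|^2=O(1/q)$ and $\|f_{i,j}\|^2=O(2^j/q)$. Integrating along vertical lines gives
$$\mathsf E_\nu f_{i,*}=0,\qquad\mathsf E_\nu\big[f_{i,*}\mathbf 1_{\ell_i\le1}\big]=1/H.\tag{8}$$

A family $(f_i)$ has *Bessel constant* $b$ if $\|\sum_iu_if_i\|^2\le b\sum_i|u_i|^2$ for all $u$. Equivalently, $\sum_i|\langle f_i,f\rangle|^2\le b\|f\|^2$ for all $f$.

**Lemma 7.** *The family $(f_{i,*})_i$ has Bessel constant $O(1/q)$. For each $j$, the family $(f_{i,j})_i$ has Bessel constant $O(8^jq^{d-3})$.*

*Proof.* Consider the functions $\kappa(\ell_i/w)$ with $w\ge1$, where $c$ and $k$ coordinates of $a$ vary and the others are fixed. Suppose that $|\hat\kappa(\omega)|^2=O(\min(|\omega|^k,\omega^{-2}))$. Put $U_a(\omega)=\sum_cu_{a,c}e^{-2\pi\mathrm i\omega c}$.

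Extending the $x_d$-integral to $\mathbb R$ and using Plancherel's theorem,
$$\Big\|\sum_iu_i\kappa(\ell_i/w)\Big\|^2\le\frac1H\int_{\mathbb R}w^2|\hat\kappa(w\omega)|^2\int_{[0,1]^{d-1}}\Big|\sum_aU_a(\omega)e^{-2\pi\mathrm i\omega a\cdot x'}\Big|^2dx'\,d\omega .$$
Enlarging the inner domain to whole periods bounds the inner integral by $(\lceil|\omega|\rceil/|\omega|)^k\sum_a|U_a(\omega)|^2$. The total weight on $\sum_a|U_a(\omega)|^2$ is then $O(w^{k+2})$ for $|\omega|\le1$, and $O(\omega^{-2})$ otherwise. Each $U_a$ has period $1$, so Parseval's identity gives Bessel constant $O(w^{k+2}/q)$.

The transform of $\kappa_*$ is that of $\mathbf 1_{[0,1)}$ multiplied by $\prod_{t=0}^{d-1}(1-e^{-2\pi\mathrm i2^t\omega})$. So we may take $k=d-1$ and $w=1$, which proves the first claim.

The step function $\kappa_\circ$ has integral zero, so we may take $k=1$ and $w=2^j$. Cauchy–Schwarz over the $q^{d-2}$ choices of the fixed coordinates proves the second claim. ∎

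**The instances.** The discontinuities of all these functions lie on $q^{O(1)}$ hyperplanes. Move the mass of each cell of their arrangement to one interior point. Now $\nu$ is supported on a set $G$ of size $q^{O(1)}$, and all statements above remain true.

Let $B$ be a fixed multiset of size $O(\varepsilon^{-2})$ that approximates $\nu$ within $\varepsilon/4$ on every halfspace. Queries to $B$ are free. The array $R$ has $m=\Theta(\varepsilon^{-2})$ independent entries. In the *null run* they are drawn from $\nu$. In *run $i$* they are drawn from $\nu_i=(1+\beta f_{i,*})\nu$.

### 4.2 What the Null Run Can Record

We recall the recording oracle [21, 11]. Give each entry of $R$ a register with basis $G\cup\{\bot\}$. Purifying the random input puts each register in the state $v=\sum_z\sqrt{\nu(z)}\,|z\rangle$. With $w=|\bot\rangle-v$, the reflection $\mathsf C=I-|w\rangle\langle w|$ exchanges $v$ and $|\bot\rangle$.

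Change basis by $\mathsf C$ in every register. Now all registers start at $\bot$. A query applies $\mathsf C$ to the addressed register, reads it, and applies $\mathsf C$ again. The output distribution is unchanged.

The *database* $D$ is the multiset of entries other than $\bot$. It has at most $T$ elements. Write $D(f)=\sum_{z\in D}f(z)$, and $D(E)=D(\mathbf 1_E)$ for a set $E$. In Lemmas 8–10, probabilities refer to measuring the null run at any one fixed moment, which may be in the middle of a query.

**Lemma 8.** *There is a constant $C_0$ such that $\Pr[D(E)\ge C_0T\sqrt{\nu(E)}+k]\le e^{-2k}$ for every $E\subseteq G$ and $k\ge0$.*

*Proof.* Let $X$ multiply a database by $e^{D(E)}$. It commutes with every step except the $2T$ reflections. On one register, $\|X^{\pm1}w-w\|=O(\sqrt{\nu(E)})$, so $\|X\mathsf CX^{-1}\|\le1+O(\sqrt{\nu(E)})$. Therefore $\mathsf Ee^{2D(E)}\le e^{O(T\sqrt{\nu(E)})}$. Apply Markov's inequality. ∎

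Next we bound the number of functions on which the database can be much more biased than a random sample.

**Lemma 9.** *There is a constant $C_1$ such that the following holds. Let $(f_i)$ be a family of $q^d$ functions $G\to[-1,1]$ with Bessel constant $b$, and let $A>0$. With probability at least $1-e^{-\lambda}$, only $O(\lambda^2bT^2/A^2)$ indices satisfy*
$$D(f_i)\ge A\quad\text{and}\quad D(|f_i|)\le A^2/(C_1\lambda^3).\tag{9}$$

*Proof.* We may assume $A\ge C_1\lambda^3$, since otherwise (9) is impossible. Put $\vartheta=C_1\lambda^3/(2A)\le1/2$.

For each power of two $\alpha\in[1/(2T),1]$, let $t_\alpha=\lceil C'\lambda/(\vartheta\alpha)\rceil$, where $C'$ is a large absolute constant. Each $t_\alpha$-tuple of indices defines a set $E$: the points where the average of $f_i-\frac\vartheta2|f_i|$ over the tuple is at least $2\alpha/3$. There are at most $e^{\lambda t_\alpha}$ tuples. By Lemma 8, with probability $1-e^{-\lambda}$ all these sets satisfy
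$$D(E)=O\big(T\sqrt{\nu(E)}+\lambda t_\alpha\big).\tag{10}$$

Fix such a database, and suppose that the set $I$ of indices satisfying (9) is nonempty. Let $F$ and $F^+$ be the averages of $f_i$ and of $|f_i|$ over $I$. Then
$$D(F-\vartheta F^+)\ge A/2,\qquad\|F\|^2\le b/|I| .$$

Draw a $t_\alpha$-tuple uniformly from $I$. At a point $z$, each term of its average has second moment at most $2F^+(z)$. By Bernstein's inequality, the average deviates from its mean by more than $\frac\vartheta2F^+(z)+\frac\alpha3$ with probability at most $2e^{-\Omega(t_\alpha\vartheta\alpha)}<1/|G|$. So some tuple is this accurate at every point, and its set satisfies
$$\{F-\vartheta F^+\ge\alpha\}\subseteq E\subseteq\{F\ge\alpha/3\}.$$
By Chebyshev's inequality and (10),
$$D(\{F-\vartheta F^+\ge\alpha\})=O\big(T\|F\|+\lambda^2/\vartheta\big)/\alpha .$$

Sum over the dyadic values of $\alpha$. Values of $F-\vartheta F^+$ below $1/T$ contribute at most $1$, so
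$$A/2\le1+O\big(\lambda T\sqrt{b/|I|}\big)+O(\lambda^3/\vartheta).$$
The implied constants do not depend on $C_1$, and $\lambda^3/\vartheta=2A/C_1$. For large $C_1$ the first and last terms total at most $A/4$, which gives the bound on $|I|$. ∎

### 4.3 Comparing the Runs

**The cutoff.** The likelihood ratio of a database is
$$\Lambda_i(D)=\prod_{z\in D}(1+\beta f_{i,*}(z))\le e^{\beta D(f_{i,*})}.$$
We will cut it off before it becomes large. A cutoff on $D(f_{i,*})$ alone would be reached too often, because an algorithm can collect many points near a whole cluster of slabs. We therefore also cut off at each scale where such a concentration can begin.

Let $\alpha$ now range over the labels $*,d,\dots,J$. Define
$$A_*=1/\beta,\qquad A_j=\lambda^22^jT/q,\qquad\chi_i(D)=\prod_\alpha\omega\big(D(f_{i,\alpha})/A_\alpha\big),$$
where $\omega(t)=\min(1,\max(0,2-t))$. As $d\ge3$, every threshold is at least a fixed positive power of $q$.

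Given a database and a query address, let $D'$ be the database with the addressed register erased. Put
$$\Delta_i(z)=\chi_i(D'+z)-\chi_i(D').$$
We write $\operatorname{avg}_i$ for the average over the $q^d$ indices.

**Lemma 10.** $\ \mathsf E\operatorname{avg}_i\|\Delta_i\|^2=o(T^{-2})$.

*Proof.* Call $(i,\alpha)$ *critical* if $D(f_{i,\alpha})\ge A_\alpha/2$ and $D(f_{i,\alpha'})\le3A_{\alpha'}$ for all $\alpha'$. Each statistic differs by at most $2$ among $D$, $D'$ and $D'+z$. Hence
$$|\Delta_i(z)|\le\sum_{\alpha:\,(i,\alpha)\text{ critical}}|f_{i,\alpha}(z)|/A_\alpha.\tag{11}$$

Suppose that $(i,\alpha)$ is critical, and let $N_j=D(\{|\ell_i|<2^j\})$. Then $2N_j-N_{j+1}=D(f_{i,j})\le3A_j$, so
$$N_j/A_j\le N_{j+1}/A_{j+1}+3/2 .$$
Since $N_{J+1}\le T\le A_{J+1}$, we get $N_j\le2\lambda A_j$ for $d\le j\le J+1$. Consequently
$$D(|f_{i,j}|)=N_{j+1}\le4\lambda A_j,\qquad D(|f_{i,*}|)\le N_d=O(\lambda^3T/q)=O(A_*^2/\lambda^4).$$
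So every critical pair satisfies (9) with $A=A_\alpha/2$.

By Lemmas 7 and 9, except with probability $\lambda e^{-\lambda}$, the following bounds hold for all labels.

| Label | Fraction of $i$ that are critical | $\lVert f_{i,\alpha}\rVert^2/A_\alpha^2$ | Product |
|---|---|---|---|
| $*$ | $O(\lambda^2\beta^2T^2/q^{d+1})$ | $O(\beta^2/q)$ | $O(\lambda^2T^2/q^{2d})$ |
| $j$ | $O(2^j/(\lambda^2q))$ | $O(q/(\lambda^42^jT^2))$ | $O(\lambda^{-6}T^{-2})$ |

The first product is also $O(\lambda^{-6}T^{-2})$, because $T^4\le q^{2d}/\lambda^{28}$. There are at most $\lambda$ labels, so (11) and Cauchy–Schwarz give $\operatorname{avg}_i\|\Delta_i\|^2=O(\lambda^{-4}T^{-2})$. The exceptional event adds at most $\lambda e^{-\lambda}=o(T^{-2})$. ∎

**The hybrid argument.** Let $\Gamma_i$ multiply each database by $\chi_i(D)\sqrt{\Lambda_i(D)}$. Then $\|\Gamma_i\|\le e$, and $\Gamma_i$ fixes the empty database. Let $\psi$ be the final state of the null run. Let $\psi_i$ be the final state of run $i$, recorded with the reflection $\mathsf C_i$ belonging to $\nu_i$.

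**Lemma 11.** $\ \operatorname{avg}_i\|\psi_i-\Gamma_i\psi\|^2=o(1)$.

*Proof.* The operator $\Gamma_i$ commutes with every step except the $2T$ reflections. By telescoping and Minkowski's inequality, it suffices to show that every intermediate null state $\varphi$ satisfies
$$\operatorname{avg}_i\|(\mathsf C_i\Gamma_i-\Gamma_i\mathsf C)\varphi\|^2=o(T^{-2}).\tag{12}$$

Fix a basis state of everything except the addressed register, and let $y$ be the corresponding block of $\varphi$. On this block $\Gamma_i=\sqrt{\Lambda_i(D')}\,SX$, where
$$S=\operatorname{diag}\sqrt{1+\beta f_{i,*}},\qquad X=\chi_i(D')I+\operatorname{diag}\Delta_i,$$
with $f_{i,*}(\bot)=\Delta_i(\bot)=0$. If $X\ne0$, then $\Lambda_i(D')\le e^3$.

Since $\mathsf C_i=I-|Sw\rangle\langle Sw|$ and $w-S^2w=\beta f_{i,*}v$, we have the exact identity
$$\mathsf C_iSX-SX\mathsf C=\beta\,|Sw\rangle\langle f_{i,*}v|\,X+S(\mathsf CX-X\mathsf C).$$
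The commutator has norm at most $2\|w\|\|\Delta_i\|$. Also, $\langle f_{i,*}v|X$ differs from $\chi_i(D')\langle f_{i,*}v|$ by a vector of norm at most $\|\Delta_i\|$. The squared error on this block is therefore
$$O\big(\beta^2|\langle f_{i,*}v,y\rangle|^2+\|\Delta_i\|^2\|y\|^2\big).$$

Sum over blocks and average over $i$. The null state does not depend on $i$, so Lemma 7 bounds the first term by $O(\beta^2/q^{d+1})=o(T^{-2})$. Lemma 10 bounds the second. This proves (12). ∎

**Theorem 12.** *For every constant $d\ge2$, any quantum algorithm solving $\varepsilon$-Max-Halfspace for $\phi_{||}$ makes $\Omega(\varepsilon^{-2d/(d+2)}/\log^7(1/\varepsilon))$ queries on some pair of multisets of size $O(\varepsilon^{-2})$.*

*Proof.* First let $d\ge3$. In run $i$, with probability $0.99$, the array $R$ approximates $\nu_i$ within $\varepsilon/4$ on all halfspaces. Then $\Phi(h)$ is within $\varepsilon/2$ of $\beta|\mathsf E_\nu f_{i,*}\mathbf 1_h|$. By (8), the optimum is at least $3.5\varepsilon$. Every correct answer therefore lies in
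$$O_i=\{h:|\mathsf E_\nu f_{i,*}\mathbf 1_h|\ge1/(2H)\}.$$
So a correct algorithm outputs a member of $O_i$ in run $i$ with probability at least $0.66$.

By Lemma 7, each halfspace belongs to only $O(H^2/q)=O(q)$ of the sets $O_i$. Let $\Pi_i$ project onto outputs in $O_i$. It commutes with $\Gamma_i$, so for an algorithm with at most $T$ queries, Lemma 11 gives
$$\operatorname{avg}_i\|\Pi_i\psi_i\|^2\le2e^2\operatorname{avg}_i\|\Pi_i\psi\|^2+o(1)=O(q^{1-d})+o(1).$$
This is a contradiction.

For $d=2$, take three collinear locations, in order. Give them blue masses $(0,\frac14,\frac34)$ and red masses $(\frac12,\frac14+\Delta,\frac14-\Delta)$, where $\Delta$ is rational and $2\varepsilon\le|\Delta|\le3\varepsilon$. The two nontrivial splits score $\frac12$ and $\frac12+\Delta$, so any correct answer reveals the sign of $\Delta$. Finding this sign is approximate majority, which needs $\Omega(1/\varepsilon)$ queries [17]. ∎

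## 5 Conclusions and Discussion

Quantum queries lower the sampling exponent in [15] from $2$ to $2d/(d+2)$, and no further. The upper bound holds for every Lipschitz score and the lower bound for $\phi_{||}$. Matheny and Phillips ask whether convex scores are easier than general ones. In this model, the basic convex score already attains the largest exponent.

Three questions remain. First, the projector $\Pi'$ uses no queries, but we have no efficient circuit for it, so the quantum time complexity is open. Second, the factor $\varepsilon^{-\eta}$ comes from a small loss at each level of the tree, and might be reducible to a polylogarithm. Third, lifting disks to halfspaces in $\mathbb R^3$ gives $O(\varepsilon^{-6/5-\eta})$ queries for planar disk scans with Lipschitz scores, and we have not proved a matching lower bound for disks.
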